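# Which missing means can be estimated? Exact tail conditions for balancing weights over K visits and in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Units drop out of a study at random given their covariate history, and each unit has a positive probability of staying. We assume no smoothness. We determine which tail bounds on the outcome and on the inverse probability weight, each holding up to an unknown constant, allow a consistent estimator of the mean outcome. With $K$ visits and a square-integrable weight, $p$ moments of the outcome suffice if and only if $p\ge 2^K$. In continuous time, with a dropout hazard, no finite number of moments suffices, even if the weight is bounded by an unknown constant. Whenever one of these classes admits a consistent estimator, stepwise entropy balancing on partitions is consistent on it. For bounded outcomes and for survival curves it needs no tail condition.

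**Contents**

1. Introduction
2. Consistency
3. Inconsistency of Every Estimator
4. Concentration Functions

## 1 Introduction

We follow a population over the time interval $[0,1]$. Every unit has a **covariate path** $X(t)\in\mathbb R^d$, an integrable **outcome** $Y$, and a **dropout time** $C\in[0,1)\cup\{\infty\}$. The **indicator of completion** is $T=\mathbf 1\{C=\infty\}$. We observe $N$ independent copies of
$$\big(C,\ (X(t))_{t\le C},\ TY\big)$$
and want to estimate $\theta=\mathbf E[Y]$. We consider two designs.

**$K$ visits.** Covariates are recorded at $t_k=(k-1)/K$ for $k=1,\dots,K$. Dropout occurs only at these times, and
$$\mathbf P[C>t_k\mid C\ge t_k,X,Y]=\pi_k\big(X(t_1),\dots,X(t_k)\big)>0 .\tag{1.1}$$

**Continuous time.** The path $X$ is càdlàg, and
$$\mathbf P[C>t\mid X,Y]=\exp\Big(-\int_0^t\lambda_s\,ds\Big),\qquad \int_0^1\lambda_s\,ds<\infty .\tag{1.2}$$
The hazard $\lambda\ge0$ is predictable. That is, it is measurable for the $\sigma$-field generated by the sets $(s,t]\times B$ with $B\in\sigma(X(r):r\le s)$.

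In both designs $\pi=\mathbf P[T=1\mid X,Y]$ is the unknown **propensity score**, and $W=T/\pi$ is the **true weight**. For $\varphi\ge0$ we have
$$\mathbf E[W\varphi(X,Y)]=\mathbf E[\varphi(X,Y)].\tag{1.3}$$
Thus $\theta$ is identified [Rob86, RR92].

For $K=1$ and $Y=Y(1)$ this is the treatment problem of Scheffel [Sch23]. For a time-varying treatment, $C$ is the first departure from the treatment plan. For a survival time $D$, we put $Y=D\wedge1$, include $\mathbf 1\{D\le t\}$ in $X(t)$, stop $X$ at $D$, and set $\lambda=0$ afterwards.

Scheffel proposes to balance on a universally consistent regression basis, so that the weighted mean needs no model. His consistency argument uses one visit, a bounded outcome and a propensity score bounded away from zero. We ask how far this programme can go, for balancing weights or for any other estimator.

### The algorithm

We use a grid $t_k=(k-1)/m$, $k=1,\dots,m+1$, and a finite Borel partition $\mathcal P_N$ of $\mathbb R^d$. The **history** $H_k$ lists the cells that contain $X(t_1),\dots,X(t_k)$. All units start with weight 1. For $k=1,\dots,m$, we replace the current weights $v_i$ by the solution of the following problem.

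**Problem 1.1.**
$$
\begin{aligned}
&\text{minimize}&&\sum_{i:\,C_i\ge t_{k+1}}f(w_i)\\
&\text{subject to}&& w_i\ge0,\qquad \sum_{i:\,C_i\ge t_{k+1},\,H_{k,i}=h}w_i=\sum_{i:\,C_i\ge t_k,\,H_{k,i}=h}v_i .
\end{aligned}
$$
The equality is imposed for every history $h$ for which the left sum is nonempty. Units that drop out get weight 0.

### Objective Function

The choice $f(w)=w\log w$ gives entropy balancing [Hai12]. By Jensen's inequality, every strictly convex $f$ gives the same solution. Let $n_k(h)$ count the units with $H_k=h$ and $C\ge t_k$. Let $n_k^+(h)$ count those among them with $C\ge t_{k+1}$. The final weights and the **weighted mean** are
$$w_i=T_i\prod_{k=1}^m\frac{n_k(H_{k,i})}{n_k^+(H_{k,i})},\qquad \hat\theta_N=\frac1N\sum_{i=1}^Nw_iY_i .\tag{1.4}$$
For fixed strata this estimator is classical. It is the empirical g-formula [Rob86], and it is redistribution to the right within strata [Efr67, Mal95, MT96].

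### Regression Basis

We assume throughout that the partitions $\mathcal P_N$ are nested and generate the Borel sets. With $K$ visits we take $m=K$. In continuous time we take powers of two $m=m_N\uparrow\infty$. In both cases we require
$$(\#\mathcal P_N)^{m}/N\to0 .\tag{1.5}$$
This is the cell-count condition of [GKKW02, Theorem 4.2], applied to histories. Any sufficiently slow refinement satisfies it. No choice depends on the distribution.

### Tail Classes

The **concentration function** of a random variable $Z\ge0$ is
$$L_Z(u)=\sup\{\mathbf E[Z\varphi]:0\le\varphi\le1,\ \mathbf E\varphi\le u\},\qquad 0\le u\le1 .$$
So $L_W(u)$ is the largest share of the population that complete cases of probability $u$ represent.

Let $\Psi:[0,1]\to[0,1]$ be a concave increasing bijection. Let $S:[0,\infty)\to(0,1]$ be nonincreasing and integrable. For either design, $\mathcal M(\Psi,S)$ is the class of distributions for which some $c<\infty$ satisfies
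$$L_W(u)\le c\,\Psi(u),\qquad \mathbf P[|Y|>y]\le c\,S(y)\qquad\text{for all }u,y .$$
As with a finite moment assumption, $c$ is unknown and depends on the distribution. Every such class contains the class $\mathcal B$ of distributions with bounded $W$ and bounded $Y$.

An estimator is **consistent on a class** if it converges to $\theta$ in probability under each member. Estimators may be randomized and may use the outcomes in any way.

### Main Results

**Theorem 1.1.** *In both designs, for every distribution,*
$$\mathbf E\Big[\frac1N\sum_{i=1}^N|w_i-W_i|\Big]\to0 .$$
*Hence $\hat\theta_N$ is consistent if $Y$ is bounded. For every $Y$,*
$$\sup_y\Big|\frac1N\sum_{i=1}^Nw_i\mathbf 1\{Y_i\le y\}-\mathbf P[Y\le y]\Big|\to0\quad\text{in probability.}$$

For unbounded outcomes the length of the follow-up matters. We write $\Psi^{\circ K}$ for the $K$-fold composition of $\Psi$.

**Theorem 1.2.** *Fix a design, $\Psi$ and $S$. The following are equivalent.*

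*(i) Some estimator is consistent on $\mathcal M(\Psi,S)$.*

*(ii) $\mathbf E|\hat\theta_N-\theta|\to0$ for every distribution in $\mathcal M(\Psi,S)$.*

*(iii) The following condition for the design holds:*
$$\int_0^\infty\Psi^{\circ K}(S(y))\,dy<\infty\qquad(K\text{ visits}),\tag{1.6}$$
$$\lim_{y\to\infty}\frac1{\log y}\int_{S(y)}^1\frac{du}{\Psi(u)}=\infty\qquad(\text{continuous time}).\tag{1.7}$$

*If (iii) fails, every estimator that is consistent on $\mathcal B$ tends to $+\infty$ almost surely, along a subsequence, under some distribution in $\mathcal M(\Psi,S)$ with $WY=Y$.*

Under that last distribution, weighting by the true $W$ gives exactly the sample mean of the complete data. The failure comes entirely from not knowing the propensity score.

**Corollary 1.2.1.** *Consider $K$ visits.*

*(a) Let $1<q<\infty$ and $1\le p<\infty$. The class with $\mathbf E[W^q]<\infty$ and $\mathbf E|Y|^p<\infty$ admits a consistent estimator if and only if*
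$$p\ge\Big(\frac q{q-1}\Big)^K .$$
*In that case $\hat\theta_N$ is consistent.*

*(b) The class with $\mathbf E[W\log W]<\infty$ and $\mathbf P[|Y|>y]=O(e^{-y^2})$ admits a consistent estimator for $K=1$, but not for $K=2$.*

*(c) Let $K=1$ and assume only $\pi>0$. For no $S$ as above does the class with $\mathbf P[|Y|>y]=O(S(y))$ admit a consistent estimator. The same holds for the average treatment effect under unconfoundedness and $0<\pi<1$, with this tail bound on both potential outcomes.*

**Corollary 1.2.2.** *Consider continuous time.*

*(a) If $W$ is bounded and $Y$ has all moments, then $\hat\theta_N$ is consistent. For no $p\in[1,\infty)$ does the class with bounded $W$ and $\mathbf E|Y|^p<\infty$ admit a consistent estimator.*

*(b) For no $S$ as above does the class in which $W$ has all moments and $\mathbf P[|Y|>y]=O(S(y))$ admit a consistent estimator.*

It matters that the constants are unknown. Proposition 3.1 shows that a known numerical bound on $\mathbf E[W^q]$ removes the dependence on the length of follow-up.

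### Earlier Work

The asymptotic theory of balancing weights in [CYZ16, WZ20] uses smoothness and strict overlap. Recent work on calibrated survival weights uses working models [XZGT26]. The continuous-time estimator of [RGvdL22] needs regularity conditions on its nuisance functions. The closest positive result that we know is [Sha23]. It proves consistency of nearest neighbour matching, for one visit and without smoothness, under moment conditions of Hölder type.

Robins and Ritov [RR97] rule out *uniform* consistency when the propensity score is unknown and unrestricted. Khan and Tamer [KT10] show that weak overlap can rule out the rate $N^{-1/2}$. Theorem 1.2 decides whether *pointwise* consistency, at any rate, is possible. Le Cam and Schwartz [LS60] treat that question abstractly. We know of no earlier explicit answer for these designs.

The threshold $2^K$ also differs from the usual curse of horizon [LLTZ18], in which the variance of the cumulative weight grows with $K$. Our assumption is already on the cumulative weight, and it is the same for every $K$.

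We borrow the use of a rapidly varying propensity score from [RR97]. The diagonal argument in Chapter 3 is of a classical type. Lemma 4.2 adapts the level-set method for reverse Hölder inequalities [Geh73, BSW92].

### Plan of proof

Complete cases of probability $u$ can represent a share $\Psi(u)$ of the population. An estimator that has not yet resolved the covariates can apply this enlargement again at every visit. Chapter 4 shows that the weights (1.4) do no worse, and Chapter 2 deduces consistency. Chapter 3 shows that every estimator consistent on $\mathcal B$ can be forced to do this badly.

## 2 Consistency

In this chapter $w$, $W$ and $Y$ belong to unit 1. Let $R_k=\{C\ge t_k\}$, so that $R_{m+1}=\{T=1\}$. For histories of positive probability define
$$p_k(h)=\mathbf P[R_{k+1}\mid R_k,H_k=h],\qquad V_k=\prod_{j<k}\frac1{p_j(H_j)},\qquad V=TV_{m+1}.$$
Since $\pi>0$, all $p_k(h)$ are positive. We call $V$ the **population weight**. It depends on $N$ through the grid and the partition.

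Let $\mathcal G_k$ be generated by the events $R_j\cap\{H_j=h\}$ with $j\le k$. For $\mathcal G_{m+1}$, add $R_{m+1}$ to $\mathcal G_m$. For $k\le m$, the atoms of $\mathcal G_k$ inside $R_k$ are the sets $R_k\cap\{H_k=h\}$. Therefore
$$(\mathbf 1_{R_k}V_k)_{k\le m+1}\ \text{ is a martingale, and }\ \mathbf EV=1.\tag{2.1}$$

### Closeness to the Population Weight

**Lemma 2.1.** *Let $\mathbf E_1$ denote expectation given $(X,Y,C)$ of unit 1. Then $\mathbf E_1w\le V$, and $w-V\to0$ in probability.*

**Proof.** Both weights vanish if $T=0$. So condition on unit 1 with $T=1$ and histories $h_1,\dots,h_m$. Write $p_k=p_k(h_k)$. The counts among the other units are
$$r_k=n_k(h_k)-1,\qquad r_k^+=n_k^+(h_k)-1 .$$
Given the information $\mathcal G_k$ of all other units, $r_k^+$ is binomial with parameters $r_k$ and $p_k$.

**Expectation.** A binomial variable $B$ with parameters $r,p$ satisfies
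$$\mathbf E\frac{r+1}{B+1}=\frac{1-(1-p)^{r+1}}p\le\frac1p .$$
Define
$$Z=\frac wV=\prod_k\frac{p_k(r_k+1)}{r_k^++1},\qquad Z'=\prod_k\frac{r_k^++1}{p_kr_k+1}.$$
Successive conditioning gives $\mathbf E_1Z\le1$ and $\mathbf E_1Z'=1$. This proves the first claim.

**Convergence.** We have $r_k\ge r_m^+$ and $\sum_k(1/p_k-1)\le V$. Thus
$$1\le\frac1{ZZ'}=\prod_k\Big(1+\frac{1/p_k-1}{r_k+1}\Big)\le\exp\Big(\frac V{r_m^++1}\Big).$$
Put $\varepsilon_N=V\,\mathbf E_1[1/(r_m^++1)]$. Then
$$\mathbf E_1|1-ZZ'|\le\varepsilon_N,\qquad \mathbf E_1\big(\sqrt Z-\sqrt{Z'}\big)^2\le2-2\,\mathbf E_1\sqrt{ZZ'}\le2\varepsilon_N .$$
By exchangeability and (1.5),
$$\mathbf E\frac{T}{r_m^++1}=\frac1N\,\mathbf E\sum_{i:\,T_i=1}\frac1{n_m^+(H_{m,i})}\le\frac{(\#\mathcal P_N)^m}N\to0 .$$
Since $\mathbf EV=1$, the sequence $V$ is tight, and so $\varepsilon_N\to0$ in probability. On $\{T=1\}$ we get $ZZ'\to1$ and $\sqrt Z-\sqrt{Z'}\to0$, hence $Z\to1$, all in probability. Tightness now gives $w-V=V(Z-1)\to0$ in probability. □

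### Consistency for the True Weight

**Lemma 2.2.** *In both designs, $V\to W$ in probability.*

**Proof.** **$K$ visits.** By (1.1), $p_k(H_k)$ is the conditional expectation of $\pi_k$ given $H_k$ under $\mathbf P[\,\cdot\mid R_k]$. By martingale convergence it tends to $\pi_k>0$ almost surely on $R_k$. Multiply the $K$ reciprocals.

**Continuous time.** Consider the finite measure
$$\mu(dt,d\omega)=\mathbf 1\{C\ge t\}\,dt\,\mathbf P(d\omega)\qquad\text{on }(0,1]\times\Omega .$$
By (1.2), $\int\lambda\,d\mu=\mathbf P[C<1]\le1$.

The sets $(t_k,t_{k+1}]\times\{H_k=h\}$ form finite partitions that are nested in $N$. The $\sigma$-field they generate contains $(s,t]\times\{X(r)\in A\}$ for dyadic $r\le s<t$ and Borel $A$. By right continuity of $X$, it contains $(s,t]\times B$ for dyadic $s<t$ and $B\in\sigma(X(r):r\le s)$. Approximating $s$ and $t$ from above, we obtain all predictable sets.

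Let $\lambda^N$ be the $\mu$-average of $\lambda$ on each cell. Martingale convergence gives $\lambda^N\to\lambda$ in $L_1(\mu)$. In particular,
$$\mathbf E\Big[T\int_0^1|\lambda^N_t-\lambda_t|\,dt\Big]\to0.\tag{2.2}$$

Fix a cell and put $\rho=\mathbf P[R_k,H_k=h]$ and $p_k=p_k(h)$. The $\mu$-integral of $\lambda$ over the cell is $(1-p_k)\rho$. The $\mu$-measure of the cell lies between $p_k\rho/m$ and $\rho/m$. So $x_k=\int_{t_k}^{t_{k+1}}\lambda_t^N\,dt$ satisfies $1-p_k\le x_k\le(1-p_k)/p_k$. If $x_k<1$, this gives
$$\log(1+x_k)\le-\log p_k\le-\log(1-x_k).$$
On $\{T=1\}$, (2.2) and the integrability of $t\mapsto\lambda_t$ imply $\max_kx_k\to0$ and $\sum_kx_k\to\int_0^1\lambda_t\,dt$ in probability. Hence $\log V\to\log W$ in probability on this event. □

**Proof of Theorem 1.1.** The two lemmas give $w\to W$ in probability and $\mathbf Ew\le1=\mathbf EW$. By dominated convergence,
$$\mathbf E|w-W|\le2\,\mathbf E(W-w)^+\to0 .$$
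Exchangeability gives the first claim. The other claims hold with $W_i$ in place of $w_i$, by (1.3), the law of large numbers and the Glivenko–Cantelli argument. The first claim transfers them to $w_i$. □

### Consistency of the Weighted Mean

We use two bounds from Chapter 4. Neither depends on the partition, and the second does not depend on the grid:
$$L_V\le L_W^{\circ m},\qquad L_V(u)\le2\exp\Big(-\frac12\int_u^1\frac{dv}{L_W(v)}\Big).\tag{2.3}$$

**Proof of Theorem 1.2, (iii) ⇒ (ii) ⇒ (i).** For $M>0$, Lemma 2.1 and (1.3) give
$$
\begin{aligned}
\mathbf E|\hat\theta_N-\theta|\le{}&\mathbf E\Big|\frac1N\sum_iW_iY_i-\theta\Big|+M\,\mathbf E|w-W|\\
&+\mathbf E(|Y|-M)^++\mathbf E\big[V(|Y|-M)^+\big].
\end{aligned}\tag{2.4}
$$

**First three terms.** The first two tend to 0 as $N\to\infty$, by the $L_1$ law of large numbers and Theorem 1.1. The third tends to 0 as $M\to\infty$.

**Last term.** Let $c\ge1$ be the constant of the distribution. By concavity of $L_V$,
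$$\mathbf E\big[V(|Y|-M)^+\big]=\int_M^\infty\mathbf E\big[V\mathbf 1\{|Y|>y\}\big]\,dy\le c\int_M^\infty L_V(S(y))\,dy .$$
With $K$ visits, (2.3) and concavity of $\Psi$ give $L_V\le c^K\Psi^{\circ K}$, and (1.6) applies. In continuous time, (2.3) and (1.7) give
$$L_V(S(y))\le2\exp\Big(-\frac1{2c}\int_{S(y)}^1\frac{du}{\Psi(u)}\Big)\le y^{-2}\qquad\text{for large }y.$$
In both cases the last term tends to 0 as $M\to\infty$, uniformly in $N$.

**Conclusion.** Let first $N\to\infty$ and then $M\to\infty$. This proves (ii), which implies (i). □

## 3 Inconsistency of Every Estimator

We build small subpopulations whose data have two explanations with very different means. One real covariate suffices. Further coordinates are set to 0.

### Funnels

A **funnel** is specified by a depth $m$, an outcome value $y>0$, and positive numbers $a_0$ and $s_j,l_j$ for $j=1,\dots,m$. With $K$ visits the depth is $K$. In continuous time it is arbitrary, and each funnel has its own grid $t_k=(k-1)/m$. **Dropout in step $k$** means $C=t_k$ in the first design, and $C$ uniform on $(t_k,t_{k+1})$ in the second.

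A unit of the funnel carries a label $U$. It is uniform on an interval $[\nu,\nu+1)$, where the integer $\nu\ge1$ is reserved for this funnel. The unit has one of the following types.

- **Type 0** has probability $a_0$. It has $X\equiv U$ and $Y=y$, and it never drops out.
- **Type $j\ge1$** has probability $s_j+l_j$ and $Y=0$. Put $k=m+1-j$. The unit drops out in step $k$ with probability $l_j/(s_j+l_j)$, and otherwise completes the study. Its path equals $U$ before $t_{k+1}$ and 0 from then on.

Put $a_j=a_0+\sum_{i\le j}(s_i+l_i)$. The **mass** of the funnel is $a_m$. Its **apparent value** is
$$A=y\,a_m\prod_{j=1}^m\frac{a_{j-1}}{a_{j-1}+s_j}.\tag{3.1}$$

A population consists of countably many funnels with total mass at most 1. All remaining units have $X\equiv0$, $Y=0$ and $C=\infty$.

A funnel is **coded** if the type is a function of $U$. It is **mixed** if the type is independent of $U$. Suppose that all funnels are coded. Then the law of $C$ given $(X,Y)$ depends only on $X(0)$, so (1.1) or (1.2) holds. Moreover, $WY=Y$.

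**Lemma 3.1.** *Consider a population with finitely many funnels, each coded or mixed. Its observed data have the same law as under a distribution in $\mathcal B$ whose mean is at least the total apparent value of the mixed funnels.*

**Proof.** We keep the coded funnels and replace each mixed funnel by the following mechanism. Units of total probability $a_m$ start at their label $U$. In step $k=m+1-j$, a unit with $X(t_k)=U$ drops out with probability $l_j/a_j$. Independently, it switches to 0 at $t_{k+1}$ with probability $s_j/(a_{j-1}+s_j)$. Units at 0 stay there and never drop out. The outcome is $y$ if the unit never switches, and 0 otherwise.

By induction on $k$, units of probability $a_j$ are still observed at $U$ when step $k$ begins. Of these, $l_j$ drop out, $s_j$ stay and switch, and $a_{j-1}$ continue. This is the observed law of the mixed funnel.

Dropout in step $k$ depends only on $X(t_k)$ and has probability less than 1. So (1.1) or (1.2) holds. There are finitely many funnels and steps, so $W$ and $Y$ are bounded. The new mechanism contributes (3.1) to the mean, and all outcomes are nonnegative. □

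### Hiding the Types

A **batch** is a finite set of funnels. Its mass and its apparent value are the sums over its funnels.

**Lemma 3.2.** *Suppose a rule produces batches one after another. Given its first $g-1$ batches and any $\varepsilon>0$, it produces a batch of mass at most $\varepsilon$ and apparent value at least $g$. Let $\tilde\theta_N$ be consistent on $\mathcal B$. Then there is a population of coded batches produced by the rule under which $\tilde\theta_N\to\infty$ almost surely along a subsequence.*

**Proof.** Put $N_0=1$. Suppose that batches $1,\dots,g-1$ have been chosen and coded, and that $N_{g-1}$ is given.

**Choice of the sample size.** Choose batch $g$ with mass at most $2^{-g}/N_{g-1}$. Consider the population with the earlier batches coded and batch $g$ mixed. By Lemma 3.1 and consistency on $\mathcal B$, some $N_g>N_{g-1}$ satisfies
$$\mathbf P[\tilde\theta_{N_g}>g-1]\ge1-2^{-g}.\tag{3.2}$$

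**Choice of the code.** For each funnel of batch $g$, split $[0,1)$ into intervals whose lengths are proportional to its type probabilities. Take an integer $n\ge2^gN_g^2$ and shifts $\xi_r\in[0,1)$ for $r\in\mathbb N$. Give a unit with label $U$ the type whose interval contains
$$(nU+\xi_{\lfloor nU\rfloor})\bmod1 .$$
For every choice of shifts, the types have the required probabilities.

Now let the shifts be independent and uniform. Suppose the sampled units of batch $g$ have distinct values of $\lfloor nU\rfloor$. Then their types are independent of each other and of the labels, as in the mixed batch. The values fail to be distinct with probability at most $N_g^2/n\le2^{-g}$. Hence, for some fixed shifts, (3.2) holds for the coded batch with the bound $1-2\cdot2^{-g}$. We fix these shifts.

**Conclusion.** Consider the population with all batches coded. The batches after the $g$-th have total mass at most $2^{-g}/N_g$. They change the law of $N_g$ observations by at most $2^{-g}$ in total variation. Thus
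$$\mathbf P[\tilde\theta_{N_g}\le g-1]\le3\cdot2^{-g}.$$
The Borel–Cantelli lemma finishes the proof. □

The next lemma keeps the final population inside the tail class. We write $|J|$ for the length of an interval $J$.

**Lemma 3.3.** *Let $b>0$ and let all funnels be coded. Suppose that each type $j\ge1$ of each funnel has an interval $J\subset(0,1]$ with*
$$s_j=|J|,\qquad l_j=b\,|\Psi(J)| .\tag{3.3}$$
*If no point lies in more than $r$ of these intervals, then $L_W\le(1+br)\Psi$.*

**Proof.** The complete cases of such a type have probability $|J|$ and weight $1+b|\Psi(J)|/|J|$. All other complete cases have weight 1.

Let $0\le\varphi\le1$ with $\mathbf E\varphi\le u$. Let $\beta_J$ be the mean of $\varphi$ over the complete cases belonging to $J$. Put $\chi=\sum_J\beta_J\mathbf 1_J$. Then $0\le\chi\le r$ and $\int\chi\le u$. Since $\Psi'$ is nonincreasing and $u\le\Psi(u)$,
$$\mathbf E[W\varphi]\le u+b\int_0^1\chi\,\Psi'\le u+br\,\Psi(u/r)\le(1+br)\Psi(u).\qquad\square$$

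### Necessity of the Tail Conditions

**Proof of the rest of Theorem 1.2.** Assume that (iii) fails. We give a rule for Lemma 3.2 whose coded populations lie in $\mathcal M(\Psi,S)$. This proves the last assertion of the theorem. Since $\mathcal B\subset\mathcal M(\Psi,S)$, it also disproves (i).

**$K$ visits.** For $\nu\ge1$ let $I_\nu=(S(\nu+1),S(\nu)]$, omitting empty intervals. Funnel $\nu$ has $y=\nu$ and $a_0=|I_\nu|$. We define $s_j,l_j$ by (3.3) with
$$b=1,\qquad J_j=\Psi^{\circ(j-1)}(I_\nu).$$
Then $s_1=a_0$, and $s_j=l_{j-1}\le a_{j-1}$ for $j\ge2$. Each factor of the product in (3.1) is at least $1/2$, and $a_K\ge l_K$. Hence
$$\sum_\nu A_\nu\ge2^{-K}\sum_\nu\nu\,\big|\Psi^{\circ K}(I_\nu)\big|=2^{-K}\sum_{\nu\ge1}\Psi^{\circ K}(S(\nu))=\infty ,$$
because (1.6) fails.

For fixed $j$, the intervals $\Psi^{\circ j}(I_\nu)$ are disjoint. So the masses of all these funnels sum to at most $2K+1$. Finite blocks of unused large indices therefore have arbitrarily small mass and arbitrarily large apparent value. These blocks are our batches.

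Lemma 3.3 applies with $r=K$. Finally,
$$\mathbf P[Y>y]\le\sum_{\nu>y}|I_\nu|\le S(y).$$

**Continuous time.** Since (1.7) fails, there is $\gamma>0$ such that
$$\int_{S(y)}^1\frac{du}{\Psi(u)}\le\gamma\log y\tag{3.4}$$
for arbitrarily large $y$. Put $b=8\gamma$. Each batch will be a single funnel.

At stage $g$, choose $\delta\in(0,1)$ with $2\delta+b\Psi(\delta)\le\varepsilon$, and below all intervals used earlier. Then choose $y$ with (3.4), $S(y)\le\delta$ and $\delta\sqrt y/4\ge g$. Put
$$u_j=2^{j-1}S(y)\quad(j\ge1),\qquad u_0=\Psi^{-1}\big(\Psi(u_1)/2\big).$$
Concavity gives $0<u_0\le u_1/2$. Let $m$ be the largest index with $u_m\le\delta$. The funnel has outcome value $y$ and $a_0=u_1$. We define $s_j,l_j$ by (3.3) with $J_j=(u_{j-1},u_j]$. Its mass satisfies
$$\delta/2\le u_m\le a_m\le2\delta+b\Psi(\delta)\le\varepsilon .$$

We bound its apparent value. First, $s_1\le a_0$. For $j\ge2$ we have
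$$a_{j-1}\ge b\big(\Psi(u_{j-1})-\Psi(u_0)\big)\ge b\Psi(u_{j-1})/2 ,$$
and $\Psi\le2\Psi(u_{j-1})$ on $J_j$. Thus, by (3.4),
$$\sum_{j=2}^m\frac{s_j}{a_{j-1}}\le\frac4b\int_{u_1}^{u_m}\frac{du}{\Psi(u)}\le\frac12\log y .$$
Using $1/(1+x)\ge e^{-x}$ in (3.1), we get
$$A\ge y\cdot\frac\delta2\cdot\frac12\cdot y^{-1/2}\ge g .$$

All intervals of all stages are disjoint, so Lemma 3.3 applies with $r=1$. The probability $S(y)$ of type 0 at least halves from one stage to the next. Hence $\mathbf P[Y>z]\le2S(z)$ for all $z\ge0$. □

### Application to Moment Conditions

Let $W^*$ be the decreasing rearrangement of $W$. By (4.1) below, $W^*(u)\le L_W(u)/u$.

**Proof of Corollary 1.2.1.** (a) Put $q'=q/(q-1)$. If $p\ge(q')^K$, Lemma 4.1 bounds the last term of (2.4) by $\|W\|_q^K\,\|(|Y|-M)^+\|_p$. This tends to 0 as $M\to\infty$, so $\hat\theta_N$ is consistent.

If $p<(q')^K$, choose $\alpha\in(1/q',1)$ and $p_1>p$ with $p_1\alpha^K\le1$. Take $\Psi(u)=u^\alpha$ and $S(y)=1\wedge y^{-p_1}$. Then (1.6) fails. Since $(1-\alpha)q<1$, every member of $\mathcal M(\Psi,S)$ has the two required moments.

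(b) The convex conjugate of $x\log x$ is $e^{z-1}$, so $xz\le x\log x+e^z$. Apply this with $x=W$ and $z=\varphi\log(1/u)$, where $0\le\varphi\le1$ and $\mathbf E\varphi\le u$. By convexity, $\mathbf Ee^z\le2$. Together with $L_W\le1$, this gives
$$L_W(u)\le\frac{\mathbf E[W\log W]+4}{2+\log(1/u)} .$$
The concave function $\Psi(u)=2/(2+\log(1/u))$ satisfies (1.6) for $K=1$ and $S(y)=e^{-y^2}$.

For $K=2$ take instead the concave function $\Psi(u)=9/(3+\log(1/u))^2$. If $L_W\le c\Psi$, then $W^*(u)\le1/u$ gives
$$\mathbf E[W\log W]\le\int_0^1W^*(u)\log\frac1u\,du=\int_0^1\frac{L_W(u)}u\,du<\infty .$$
But $\Psi^{\circ2}(e^{-y^2})$ is of order $(\log y)^{-2}$, so (1.6) fails.

(c) Let $\Psi(u)$ be proportional to $u+\sum_{\nu\ge1}\nu^{-2}\min\{1,u/S(\nu)\}$. Then $\Psi(S(\nu))$ is at least a constant times $1/\nu$, so (1.6) fails.

For the treatment effect, set $Y(1)=Y$ and $Y(0)=0$. Move each treated unit to the control group with probability $1/2$, independently of everything else. The new data are unconfounded with $0<\pi\le1/2$, and they can be generated from the old data. A consistent estimator of the effect would thus give a consistent randomized estimator of $\theta$. □

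**Proof of Corollary 1.2.2.** (a) Bounded weights correspond to $\Psi(u)=u$. Then (1.7) says that $S$ decays faster than every power. If $Y$ has all moments, this holds for $S(y)=\max\{\mathbf P[|Y|>y],e^{-y}\}$. It fails for $S(y)=1\wedge y^{-p-1}$.

(b) Take $\Psi(u)=\frac15\int_0^u\log^2(e/v)\,dv$, which is of order $u\log^2(e/u)$. Then $L_W\le c\Psi$ implies that $W$ has all moments. Since $\int_0^1du/\Psi(u)<\infty$, condition (1.7) fails for every $S$. □

### A Known Bound on the Dispersion

**Proposition 3.1.** *Consider either design, and let $1<q<\infty$ and $q'=q/(q-1)$. Suppose that $\mathbf E|Y|^{q'}<\infty$ and $\mathbf E[W^q]\le B$ for a known number $B$. Let $z_N$ be the largest $z\in[0,\infty]$ with $N^{-1}\sum_i(w_i\wedge z)^q\le2B$. Then*
$$\frac1N\sum_{i=1}^N(w_i\wedge z_N)Y_i\to\theta\quad\text{in probability.}$$

**Proof.** For fixed $z<\infty$, Theorem 1.1 gives $N^{-1}\sum_i(w_i\wedge z)^q\to\mathbf E(W\wedge z)^q\le B$ in probability. Hence $z_N\to\infty$ in probability, and
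$$\frac1N\sum_i|w_i\wedge z_N-W_i|\le\frac1N\sum_i|w_i-W_i|+\frac1N\sum_i(W_i-z_N)^+\to0$$
in probability. This proves the claim for $Y$ clipped to $[-M,M]$. By Hölder's inequality, clipping changes the estimator by at most
$$(2B)^{1/q}\Big(\frac1N\sum_i\big((|Y_i|-M)^+\big)^{q'}\Big)^{1/q'}.$$
Let $N\to\infty$ and then $M\to\infty$. □

> **Takeaways.** If a numerical bound on $\mathbf E[W^2]$ is known, two moments of the outcome suffice for any follow-up. If $\mathbf E[W^2]$ is only known to be finite, $K$ visits require $2^K$ moments. No data-driven rule for trimming the weights closes this gap.

## 4 Concentration Functions

It remains to prove (2.3) and the moment bound used in Corollary 1.2.1.

We first recall some standard facts. Let $Z\ge0$ with $\mathbf EZ=1$, and put $Z^*(u)=\inf\{z\ge0:\mathbf P[Z>z]\le u\}$. The supremum that defines $L_Z$ is attained by placing $\varphi$ on the largest values of $Z$. Hence
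$$L_Z(u)=\int_0^uZ^*(v)\,dv.\tag{4.1}$$
So $L_Z$ is concave, nondecreasing and absolutely continuous, and $u\le L_Z(u)\le1$. We keep the notation of Chapter 2.

### A Fixed Number of Steps

**Lemma 4.1.** *We have $L_V\le L_W^{\circ m}$. For $1<q<\infty$, $q'=q/(q-1)$ and every random variable $\varphi\ge0$,*
$$\mathbf E[V\varphi]\le\|W\|_q^m\,\|\varphi\|_{(q')^m}.$$

**Proof.** Put $\varphi_{m+1}=\varphi$. For $k=m,\dots,1$, define a function of $H_k$ by
$$\varphi_k=\mathbf E[\varphi_{k+1}\mid H_k,R_{k+1}].$$
Since $V_{k+1}=V_k/p_k(H_k)$ is a function of $H_k$,
$$\mathbf E[\mathbf 1_{R_{k+1}}V_{k+1}\varphi_{k+1}]=\mathbf E[\mathbf 1_{R_{k+1}}V_{k+1}\varphi_k]=\mathbf E[\mathbf 1_{R_k}V_k\varphi_k].$$
Thus $\mathbf E[V\varphi]=\mathbf E\varphi_1$. For $a\ge1$, (1.3) and Jensen's inequality give
$$\mathbf E\varphi_k^a=\mathbf E[W\cdot T\varphi_k^a],\qquad \mathbf E[T\varphi_k^a]\le\mathbf E[\mathbf 1_{R_{k+1}}\varphi_k^a]\le\mathbf E\varphi_{k+1}^a .\tag{4.2}$$

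If $0\le\varphi\le1$, then (4.2) with $a=1$ yields $\mathbf E\varphi_k\le L_W(\mathbf E\varphi_{k+1})$. Iteration proves the first claim.

For the second claim, Hölder's inequality and (4.2) give
$$\mathbf E\varphi_k^a\le\|W\|_q\big(\mathbf E\varphi_{k+1}^{aq'}\big)^{1/q'}.$$
Since $\|W\|_q\ge1$, it follows that $\|\varphi_k\|_a\le\|W\|_q\|\varphi_{k+1}\|_{aq'}$. Iterate from $k=1$ and $a=1$. □

### Arbitrarily Many Steps

**Lemma 4.2.** *For every grid, every partition and $0<u\le1$,*
$$L_V(u)\le2\exp\Big(-\frac12\int_u^1\frac{dv}{L_W(v)}\Big).$$

**Proof.** **Level sets.** Fix $z\ge1$. Let $\sigma$ be the first $k\le m$ with $V_{k+1}>z$, and let $\sigma=\infty$ if there is none. The event $\{\sigma=k\}$ is determined by $H_k$, and on it $V_k\le z$. Since $V_k$ is nondecreasing in $k$, we have $\{V>z\}=\{T=1,\sigma\le m\}$. By (2.1) and (1.3),
$$
\begin{aligned}
\mathbf E[V\mathbf 1\{V>z\}]&=\sum_{k=1}^m\mathbf E[\mathbf 1_{R_k}V_k\mathbf 1\{\sigma=k\}]\le z\,\mathbf P[\sigma\le m]\\
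&=z\,\mathbf E[W\mathbf 1\{V>z\}]\le z\,L_W\big(\mathbf P[V>z]\big).
\end{aligned}
$$

**A differential inequality.** Put $\tau=\mathbf P[T=1]$. For $0<u<\tau$ take $z=V^*(u)$. Then $z\ge1$ and $\mathbf P[V>z]\le u$. Hence
$$L_V(u)\le\mathbf E[V\mathbf 1\{V>z\}]+zu\le2V^*(u)L_W(u).$$
By (4.1), $(\log L_V)'\ge1/(2L_W)$ almost everywhere on $(0,\tau)$.

**Conclusion.** Since $L_V(\tau)=1$, integration gives
$$L_V(u)\le\exp\Big(-\frac12\int_u^\tau\frac{dv}{L_W(v)}\Big)\qquad\text{for }u\le\tau .$$
On $[\tau,1]$ we have $L_W=L_V=1$. Extending the integral to 1 therefore costs a factor of at most $e^{1/2}<2$. The same factor covers $u>\tau$. □

> **Takeaways.** Each step of balancing enlarges the concentration function by at most one application of $L_W$. Over arbitrarily many steps, the integral of $1/L_W$ controls the enlargement. The funnels of Chapter 3 show that no estimator can weaken the tail conditions that follow from these two bounds.
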